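# THE LAW OF THE ITERATED LOGARITHM FOR POSTERIOR DISTRIBUTIONS WITH MISSPECIFIED MODELS AND ARBITRARY PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far a prior can move the posterior away from the maximum likelihood estimate and from the pseudo-true value $\theta$. The model is smooth, possibly misspecified, and indexed by a compact subset of $\mathbb R^d$. The value $\theta$ is unique and interior, and the expected Hessian $A$ and score covariance $J$ are positive definite. Let $\rho$ be the largest eigenvalue of $A^{-1}J$, and measure distances in the norm of $A$, in units of $\sqrt{2\log\log n/n}$. For every prior and prior-almost every $\theta$, the almost sure asymptotic radius of the posterior around the estimate is at most $\max(1,\sqrt\rho)$. Around $\theta$ it is at most $2\sqrt\rho$ if $\rho\ge1/2$, and at most $(1-\rho)^{-1/2}$ otherwise. A Baire-generic prior attains these bounds, and the limit set of its posterior mean is an explicit body that need not be convex. Under slightly stronger moment and smoothness conditions, we find all limit points of the rescaled posterior for a generic prior. Under those conditions, a generic prior also fails to give $\sqrt n$-concentration in probability at prior-almost every $\theta$, even when the model is correct.

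## 1. Introduction

Consider independent observations $x_1,x_2,\dots$ with common law $Q$, a smooth family of densities $\{h_\sigma,\ \sigma\in\Theta\}$ with $\Theta\subset\mathbb R^d$, and a prior $\pi$ on $\Theta$. The family need not contain $Q$. We write $\theta$ for the parameter closest to $Q$ in the Kullback-Leibler sense, and $\theta_n$ for the maximum likelihood estimate.

Berk (1966) showed that the posterior accumulates at $\theta$. Abraham and Cadre (2008) proved that it concentrates on balls of radius of order $\sqrt{\log n/n}$ around $\theta_n$, and obtained limits for posterior expectations. They make two hypotheses on the prior: a density that is continuous and positive at $\theta$, and a polynomial lower bound on the mass of small balls around $\theta_n$. The first of these also underlies the Bernstein-von Mises theorems of Kleijn and van der Vaart (2012) and Miller (2021). Under it, the posterior follows $\theta_n$ to within $O(n^{-1/2})$. Less regular priors are covered by Kleijn and van der Vaart (2006), who give rates in probability under prior mass conditions, and by the almost sure results of Shalizi (2009). Neither work identifies sharp constants.

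We ask what remains when both hypotheses are dropped. How far from $\theta_n$, and from $\theta$, can an arbitrary prior take the posterior? Some values of $\theta$ must be excluded, for instance those outside the support of $\pi$. As in the theorem of Doob (1949), for which see Miller (2018), we exclude a $\pi$-null set. Ours depends on $\pi$ alone, so it serves for all models and all laws $Q$ at once.

For correct models, Cifarelli, Dolera and Regazzini (2016) and Dolera and Regazzini (2019) obtained almost sure rates for general priors by a martingale argument that goes back to Blackwell and Dubins (1962). For a correct model, that argument also bounds the radius around $\theta$ by twice that of the maximum likelihood estimate. It requires the posterior to be a conditional law, which fails under misspecification. We know of no matching lower bound in the literature, even for correct models.

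The answer turns out to be a law of the iterated logarithm in which the prior and the data share one budget. At the scale $n^{-1/2}$, the prior may give a nearby region $(\log n)^a$ times the mass that it gives to the vicinity of $\theta$. The squared standardized error of $\theta_n$ may reach $2s\log\log n$. The constraint on the two happening together infinitely often is $a+s\le1$. This is why the radius around $\theta$ changes form at $\rho=1/2$, and the radius around $\theta_n$ at $\rho=1$.

Several tools are borrowed. Laws of the iterated logarithm along sparse sets of times were studied by Weber (1990). The use of Baire category for priors is due to Freedman (1965). O'Neil (1995) and Sahlsten (2014) showed that a measure can display every local pattern at almost every point. We need a version that counts how often each pattern occurs.

Section 2 contains the notations and hypotheses. Section 3 gives the almost sure bound for every prior, its sharpness for generic priors, and the radius in probability. Section 4 treats posterior expectations, and shows that the Cantor prior exactly doubles the constant of the maximum likelihood estimate.

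## 2. Notations and hypotheses

The set $\Theta$ is compact and convex, with nonempty interior. We write $|\cdot|$ for the Euclidean norm, $B(\sigma,r)$ for an open ball, and $Q(g)=\int g\,dQ$. Let $f_\sigma=-\log h_\sigma$, with gradient $f'_\sigma$ and Hessian $f''_\sigma$ in $\sigma$. Our basic assumption is the following.

**1** a) For every $x$, $\sigma\mapsto f_\sigma(x)$ is finite and continuous, and $\sup_\sigma|f_\sigma|$ is $Q$-integrable;

b) $\sigma\mapsto Q(f_\sigma)$ has a unique minimizer $\theta$, which is interior to $\Theta$;

c) on a ball around $\theta$, $\sigma\mapsto f_\sigma(x)$ is twice continuously differentiable for every $x$, and the supremum of $\|f''_\sigma\|$ over this ball is $Q$-integrable;

d) $Q(|f'_\theta|^2)<\infty$, and $A=Q(f''_\theta)$ and $J=Q(f'_\theta f_\theta'^{\,T})$ are positive definite.

Some statements also need:

**2** For some $\delta\in(0,1)$, the functions $|f'_\theta|^{2+\delta}$ and $\|f''_\theta\|^{1+\delta}$ are $Q$-integrable, and $\|f''_\sigma-f''_\theta\|\le R\,|\sigma-\theta|^\delta$ near $\theta$, with $Q(R)<\infty$.

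Let $\Sigma=A^{-1}JA^{-1}$, $|u|_A^2=u^TAu$ and $|z|_*^2=z^T\Sigma^{-1}z$. The largest eigenvalue $\rho$ of $A^{-1}J$ satisfies
$$\rho=\max_{u\neq0}\frac{u^TJu}{|u|_A^2}=\max_{z\ne0}\frac{|z|_A^2}{|z|_*^2}.$$
A correct model obeying the information identity has $J=A$ and $\rho=1$. Every interior $\theta$ and every pair $(A,J)$ can occur: take $h_\sigma=N(\sigma,A^{-1})$ and $Q=N(\theta,\Sigma)$.

With $\ell_n(\sigma)=\sum_{i\le n}(f_\sigma-f_{\theta_n})(x_i)\ge0$, the posterior is
$$\pi_n(U)=\int_Ue^{-\ell_n}d\pi\Big/\int_\Theta e^{-\ell_n}d\pi .$$
For $n\ge3$, put
$$L_n=\log\log n,\qquad \varepsilon_n=\sqrt{2L_n/n},\qquad z_n=(\theta_n-\theta)/\varepsilon_n .$$
Let $\lambda_n$ be the law of $(\sigma-\theta)/\varepsilon_n$ under $\pi_n$, and let $\Pi_n=\delta_{z_n}\otimes\lambda_n$. Spaces of probability measures carry the weak topology.

The limiting objects are
$$\mathcal E=\{z:|z|_*\le1\},\qquad b(z)=1+|z|_A^2-|z|_*^2,\qquad K_z=\{u:|u-z|_A^2\le b(z)\},$$
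$$\mathcal K=\{(z,\lambda):z\in\mathcal E,\ \lambda\text{ is a probability carried by }K_z\}.$$
Note that $b>0$ on $\mathcal E$. We set $H(z,u)=(|u-z|_A^2-b(z))_+$ for $z\in\mathcal E$, and $H(z,u)=+\infty$ otherwise. We also set
$$\kappa(\rho)=\begin{cases}2\sqrt\rho,&\rho\ge1/2,\\(1-\rho)^{-1/2},&\rho<1/2.\end{cases}$$

Nothing is assumed about the probability $\pi$. For $\theta$ in its support, define
$$M_j(\theta)=\frac1{\pi(B(\theta,2^{-j}))}\int\frac{\pi(d\sigma)}{(1+2^j|\sigma-\theta|)^{d+1}}\ \ge\ 2^{-d-1}.$$
Let $\Theta_\pi$ be the set of those $\theta$ for which $\sum_{j\ge2}M_j(\theta)/(j\log^2j)<\infty$. The letters $c,C$ denote positive constants that may change from line to line.

## 3. Concentration properties for an arbitrary prior

### 3.1 Almost sure concentration

**Theorem 1** *For every prior, $\pi(\Theta_\pi)=1$. Assume 1) and $\theta\in\Theta_\pi$. Then almost surely, for every closed $F\subset\mathbb R^d\times\mathbb R^d$,*
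$$\limsup_n\frac1{L_n}\log\Pi_n(F)\le-\inf_FH .$$
*Moreover, the sequence $(z_n,\lambda_n)$ is almost surely relatively compact, with all its limit points in $\mathcal K$.*

**Corollary 1** *Assume 1) and $\theta\in\Theta_\pi$. Almost surely,*
$$\limsup_n\frac1{L_n}\log\pi_n\big(|\sigma-\theta_n|_A\ge t\varepsilon_n\big)\le-\big(t^2-\max(1,\rho)\big)_+\quad\text{for all }t>0,\tag{1}$$
$$\pi_n\big(|\sigma-\theta|_A\ge t\varepsilon_n\big)\to0\quad\text{for all }t>\kappa(\rho).\tag{2}$$

We prepare the proof with three lemmas. The first collects standard facts about the likelihood.

**Lemma 1** *Assume 1). On an enlarged probability space there is a standard Brownian motion $W$ in $\mathbb R^d$ such that, with $\zeta_n=\Sigma^{1/2}W_n/(n\varepsilon_n)$, almost surely:*

*i) $z_n$ is bounded and $z_n-\zeta_n=o(1)$;*

*ii) for large $n$, $\ell_n(\sigma)\ge cn|\sigma-\theta_n|^2$ on $\Theta$;*

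*iii) $\ell_n(\sigma)=\frac n2|\sigma-\theta_n|_A^2(1+o(1))$, uniformly for $|\sigma-\theta|\le n^{-1/2}\log n$.*

*If 2) also holds, $W$ can be chosen so that both $o(1)$ terms are $O(n^{-\beta})$ for some $\beta>0$.*

**Proof** The uniform strong law (Jennrich, 1969, Theorem 2) applies to $f$ on $\Theta$, and to $f''$ near $\theta$. Hence $\theta_n\to\theta$. For large $n$, the empirical Hessian exceeds $A/2$ on a small ball around $\theta$, and $\ell_n\ge cn$ outside this ball. Since $\Theta$ is bounded, Taylor's formula at $\theta_n$ gives ii). The likelihood equation gives
$$n(\theta_n-\theta)=-\bar A_n^{-1}\sum_{i\le n}f'_\theta(x_i),$$
where $\bar A_n\to A$ is the empirical Hessian averaged over the segment $[\theta,\theta_n]$. Also $Q(f'_\theta)=0$.

Sums of centered i.i.d. vectors with finite variance can be coupled with a Brownian motion of the same covariance, with almost sure error $o(\sqrt{nL_n})$ (Strassen, 1964; Philipp, 1979). Together with the Brownian law of the iterated logarithm, this gives i). Taylor's formula then gives iii).

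With a moment of order $2+\delta$, the coupling error can be made $o(n^{1/(2+\delta)})$ (Einmahl, 1987). Under 2), the Marcinkiewicz-Zygmund strong law and the Hölder bound show that the empirical Hessian is $A+O(n^{-\beta})$ on the ball in iii). The last assertion follows. □

**Lemma 2** *For every prior and every $j$, $\int M_j\,d\pi\le C$, where $C$ depends only on $d$. Hence $\pi(\Theta_\pi)=1$.*

**Proof** Partition $\mathbb R^d$ into cubes $D$ of side $2^{-j}/(2\sqrt d)$. For $\theta\in D$ we have $\pi(B(\theta,2^{-j}))\ge\pi(D)$. By Fubini's theorem,
$$\int M_j\,d\pi\le\int\sum_D\sup_{\theta\in D}(1+2^j|\sigma-\theta|)^{-d-1}\,\pi(d\sigma)\le C.$$
The series defining $\Theta_\pi$ therefore has a finite integral. □

Let $j(n)$ be defined by $4^{j(n)}\le n<4^{j(n)+1}$, and put $V_n=B(\theta,2^{-j(n)})$. The next lemma is the budget constraint described in the introduction.

**Lemma 3** *Assume 1) and $\theta\in\Theta_\pi$. Almost surely,*
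$$\limsup_n\Big(|z_n|_*^2+\frac{\log M_{j(n)}(\theta)}{L_n}\Big)\le1 .$$
*In particular, all limit points of $z_n$ lie in $\mathcal E$.*

**Proof** Let $X_j=\sup\{|W_t|^2/(2t):4^j\le t\le4^{j+1}\}$. Its law does not depend on $j$. The variable $\sqrt{2X_j}$ is the supremum of a bounded centered Gaussian process with unit variances. By the inequality of Borell (1975), its tail at $C+x$ is at most $e^{-x^2/2}$. Thus $Ee^{sX_j}<\infty$ for $0<s<1$.

Since $M_j^s\le1+M_j$ and $\theta\in\Theta_\pi$,
$$E\sum_jj^{-1/s}\big(M_je^{X_j}\big)^s\le C\sum_jj^{-1/s}(1+M_j)<\infty .$$
So almost surely $X_j+\log M_j\le s^{-2}\log j$ for large $j$. Now $|\zeta_n|_*^2\le X_{j(n)}/L_n$ and $\log j(n)=L_n+O(1)$. Use Lemma 1 i) and let $s\uparrow1$. The last assertion holds because $M_j\ge2^{-d-1}$. □

**Proof of Theorem 1** The first assertion is Lemma 2. Bound the denominator of $\pi_n$ below by the integral over $V_n$, and bound the numerator using the definition of $M_j$. For every Borel $U\subset\Theta$, this gives
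$$\pi_n(U)\le M_{j(n)}\,\exp\Big(\sup_{V_n}\ell_n\Big)\,\sup_{\sigma\in U}\big(1+\sqrt n|\sigma-\theta|\big)^{d+1}e^{-\ell_n(\sigma)} .\tag{3}$$
By Lemma 1, $\sup_{V_n}\ell_n=L_n(|z_n|_A^2+o(1))$. Lemma 3 then yields
$$M_{j(n)}\exp\Big(\sup_{V_n}\ell_n\Big)\le\exp\big(L_n(b(z_n)+o(1))\big).\tag{4}$$

Write $\sigma=\theta+\varepsilon_nu$, so that $\sqrt n|\sigma-\theta|=\sqrt{2L_n}|u|$. If $|u|\ge2|z_n|$, then $\ell_n(\sigma)\ge cL_n|u|^2$ by Lemma 1 ii). Hence almost surely there is $t_0$ such that, for large $n$,
$$\lambda_n(|u|\ge t)\le e^{-ct^2L_n}\quad\text{for all }t\ge t_0 .\tag{5}$$
This proves relative compactness.

Let $F$ be closed, and suppose that $L_n^{-1}\log\Pi_n(F)\to-h$ along a subsequence, with $0\le h<\infty$. By (5), the same limit holds for $F\cap\{|u|\le t\}$ when $t$ is large. On bounded sets of $u$, we have $\ell_n(\theta+\varepsilon_nu)=L_n(|u-z_n|_A^2+o(1))$ uniformly. So (3) and (4) provide points $u_n$ with $|u_n|\le t$ and $(z_n,u_n)\in F$ such that
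$$|u_n-z_n|_A^2-b(z_n)\le h+o(1).$$
Any limit point $(z,u)$ of $(z_n,u_n)$ belongs to $F$, has $z\in\mathcal E$, and satisfies $H(z,u)\le h$. This proves the inequality.

Finally, let $(z,\lambda)$ be a limit point of $(z_n,\lambda_n)$, and let $u\notin K_z$. A small closed ball $F$ around $(z,u)$ has $\inf_FH>0$, so $\Pi_n(F)\to0$. Thus $\lambda$ vanishes near $u$. □

**Proof of Corollary 1** We have $\max_{\mathcal E}b=\max(1,\rho)$, and (1) follows by taking $F=\{|u-z|_A\ge t\}$.

For (2), we compute $\mathcal C=\bigcup_{z\in\mathcal E}K_z$. A point $u$ lies in $\mathcal C$ if and only if
$$\min_{z\in\mathbb R^d}\ \max_{0\le s\le1}\ \big\{|z|_*^2+s(|u|_A^2-2u^TAz)\big\}\le1 .$$
The expression is convex and coercive in $z$ and affine in $s$, so the minimum and maximum may be exchanged. For fixed $s$, the minimum is attained at $z=s\Sigma Au$. Therefore
$$\mathcal C=\{u:\ s\,u^TAu-s^2\,u^TJu\le1\ \text{ for all }s\in[0,1]\}.\tag{6}$$
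Since $\max_{0\le s\le1}(s-s^2r)=\kappa(r)^{-2}$ for $r>0$, a nonzero $u$ lies in $\mathcal C$ exactly when
$$|u|_A\le\kappa\big(u^TJu/|u|_A^2\big).\tag{7}$$
The function $\kappa$ is increasing, so $\max_{\mathcal C}|u|_A=\kappa(\rho)$. Now (2) follows from the last assertion of Theorem 1. □

Inequalities (3) and (4), with Lemma 1, also give $\pi_n(n|\sigma-\theta_n|_A^2>k\log n)\le n^{-k/2+o(1)}$ almost surely, for each $k>0$. So under 1) and for $\theta\in\Theta_\pi$, the conclusion of Theorem 2 of Abraham and Cadre (2008) holds almost surely, without either of their hypotheses on the prior.

The expression in (6) is formally twice the quadratic approximation of $-\log Q((h_{\theta+u}/h_\theta)^s)$. This is the transform used by Kleijn and van der Vaart (2006) to construct tests.

### 3.2 Sharpness for generic priors

**Theorem 2** *There is a dense $G_\delta$ set $\mathcal R$ of priors on $\Theta$ with the following property. For each $\pi\in\mathcal R$ there is a set $\Theta'_\pi\subset\Theta_\pi$ with $\pi(\Theta_\pi')=1$ such that, for every model and every $Q$ satisfying 1) with $\theta\in\Theta'_\pi$, almost surely:*

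*i) for every open $G\subset\mathbb R^d\times\mathbb R^d$,*
$$\limsup_n\frac1{L_n}\log\Pi_n(G)\ge-\inf_GH;$$

*ii) every pair $(z,\delta_u)\in\mathcal K$ is a limit point of $(z_n,\lambda_n)$;*

*iii) if 2) also holds, the set of limit points of $(z_n,\lambda_n)$ is exactly $\mathcal K$.*

By i), equality holds in (1) for these priors and values of $\theta$. By ii), the posterior probability in (2) has upper limit $1$ for every $t<\kappa(\rho)$.

The proof relies on local patterns of the prior. For a large integer $k$, we always write
$$i=\lfloor\log k\rfloor,\qquad n_k=(k!)^2,\qquad r_k=\sqrt{2i/n_k}.$$
The values of $k$ with a given $i$ form *block* $i$, which has at least $e^i$ elements. We have $L_{n_k}=i+O(\log i)$, so $r_k/\varepsilon_{n_k}\to1$.

Let $\Gamma_i$ be the set of measures $\gamma=\sum_{l=0}^mw_l\delta_{u_l}$ such that:

- $m\le\log i$, $u_0=0$ and $w_0=1$;
- the $u_l$ are distinct points of $i^{-1}\mathbb Z^d\cap B(0,i)$;
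- $\log w_l\in i^{-1}\mathbb Z\cap[-i^2,\ i-i^{1/3}]$.

Then $\#\Gamma_i\le\exp(C\log^2i)$. We write $\|\gamma\|$ for the total mass of $\gamma$.

Given $\theta$, $k$ and $\gamma\in\Gamma_i$, put $U_l=B(\theta+r_ku_l,\ r_k/\sqrt k)$. For large $k$ these balls have disjoint closures. We say that $\gamma$ *appears at* $(\theta,k)$ if, for some $w>0$,
$$(1-1/k)ww_l<\pi(U_l)\le\pi(\bar U_l)<(1+1/k)ww_l\qquad(0\le l\le m),$$
$$\pi\Big(\bar B(\theta,\sqrt k\,r_k)\setminus\bigcup_lU_l\Big)<e^{-k}w .$$
We call $\theta$ *$i$-rich* if every $\gamma\in\Gamma_i$ appears at $(\theta,k)$ for at least $\exp(i-i^{1/4})/\|\gamma\|$ values of $k$ in block $i$.

Let $\Theta'_\pi$ be the set of $\theta\in\Theta_\pi$ that are $i$-rich for infinitely many $i$, and let $\mathcal R=\{\pi:\pi(\Theta'_\pi)=1\}$.

**Lemma 4** *The set $\mathcal R$ is a dense $G_\delta$.*

**Proof** The translate $\pi(\theta+\cdot)$ depends continuously on $(\pi,\theta)$. Masses of open sets are lower semicontinuous, and masses of closed sets are upper semicontinuous. Hence the appearance of $\gamma$ at $(\theta,k)$ is an open condition on $(\pi,\theta)$. It follows that the set $O_N$ of pairs for which $\theta$ is $i$-rich for some $i\ge N$ is open. The map $\pi\mapsto(\delta_\pi\otimes\pi)(O_N)$ is then lower semicontinuous. By Lemma 2,
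$$\mathcal R=\bigcap_N\{\pi:(\delta_\pi\otimes\pi)(O_N)>1-1/N\},$$
which is a $G_\delta$.

For density, let $\alpha$ be a finitely supported probability on the interior of $\Theta$. Such measures are dense. Let $\gamma_k$ run cyclically through $\Gamma_i$ as $k$ runs through block $i$. Take independent variables $\xi\sim\alpha$ and $\xi_k\sim\gamma_k/\|\gamma_k\|$, and let $\pi$ be the law of
$$\xi+\sum_{k\ge k_0}r_k\xi_k .$$
For large $k_0$, this is a prior on $\Theta$, as close to $\alpha$ as we wish. We show that it belongs to $\mathcal R$.

We have $|\xi_k|\le\log k$ and $r_{k+1}/r_k\asymp1/k$. So the digits after the $k$th contribute at most $Cr_k\log k/k$ to the sum. Two outcomes that first differ at digit $k$ are therefore at least $r_k/(2\log k)$ apart, provided $k_0$ is large. Consequently, two outcomes that differ in $\xi$, or in a digit before the $k$th, are more than $\sqrt k\,r_k$ apart.

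Now let $\theta$ be an outcome with $\xi_k=0$. The ball $\bar B(\theta,\sqrt k\,r_k)$ contains exactly those outcomes that agree with $\theta$ in $\xi$ and in the digits before the $k$th. Among them, those with $k$th digit $u_l$ lie in $U_l$. Hence $\gamma_k$ appears at $(\theta,k)$, with $w=\pi(U_0)$.

For $\gamma\in\Gamma_i$, the number of $k$ in block $i$ with $\gamma_k=\gamma$ and $\xi_k=0$ is binomial. For large $i$, its mean $\mu$ satisfies
$$\mu\ge\frac{\lfloor e^i/\#\Gamma_i\rfloor}{\|\gamma\|}\ge\frac{2\exp(i-i^{1/4})}{\|\gamma\|}\ge i,$$
because $\|\gamma\|\le(1+\log i)\exp(i-i^{1/3})$. This number is below $\mu/2$ with probability at most $e^{-\mu/8}$. Since $\sum_i\#\Gamma_i\,e^{-i/8}<\infty$, $\pi$-almost every $\theta$ is $i$-rich for all large $i$. □

**Lemma 5** *Assume 1). Let $\mathcal N$ be a set of integers whose consecutive elements $n'<n$ eventually satisfy $n\ge n'\log n'$. Let $z^{(n)}\to z$ be deterministic, and suppose that $\sum_{n\in\mathcal N}(\log n)^{-s}=\infty$ for some $s>|z|_*^2$. Then almost surely $|\zeta_n-z^{(n)}|\le L_n^{-2}$ for infinitely many $n\in\mathcal N$.*

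**Proof** For large $n$ we have $n'/n\le2/\log n$. The law of the iterated logarithm gives $W_{n'}/(n\varepsilon_n)=o(L_n^{-2})$ almost surely. The vectors $\Sigma^{1/2}(W_n-W_{n'})/(n\varepsilon_n)$ are independent, centered and Gaussian, with covariance $(1-n'/n)\Sigma/(2L_n)$. Such a vector lies within $L_n^{-2}/2$ of $z^{(n)}$ with probability $\exp(-L_n(|z|_*^2+o(1)))$. These probabilities have infinite sum, and the second Borel-Cantelli lemma applies. □

**Lemma 6** *Assume 1) and $\theta\in\Theta_\pi$. Let $k\to\infty$ along a sequence for which some $\gamma\in\Gamma_i$, depending on $k$, appears at $(\theta,k)$. Suppose that the points $u_l$ remain bounded. Put $n=n_k$ and $y_k=(\theta_n-\theta)/r_k$. Then almost surely $\pi_n(\Theta\setminus\bigcup_lU_l)\to0$ and*
$$\log\frac{\pi_n(U_l)}{\pi_n(U_0)}=\log w_l-i\big(|u_l-y_k|_A^2-|y_k|_A^2\big)+o(i).\tag{8}$$
*Under 2), the error in (8) is $o(1)$.*

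**Proof** We have $nr_k^2/2=i$, and $y_k$ is bounded. By Lemma 1 iii), $\ell_n=i|u_l-y_k|_A^2+o(i)$ on $U_l$, with error $o(1)$ under 2). This gives (8).

The ball $U_0$ contributes at least $we^{-Ci}$ to the denominator of $\pi_n$. Since $\ell_n\ge0$, the set $\bar B(\theta,\sqrt k\,r_k)\setminus\bigcup_lU_l$ has posterior mass at most $e^{Ci-k}\to0$. The complement of that ball has vanishing mass by (5). □

**Proof of Theorem 2** Fix $\theta\in\Theta'_\pi$, and let $i$ range over the large integers for which $\theta$ is $i$-rich. We begin with a claim.

*Suppose $a\ge0$ and $|z|_*^2+a<1$, and let $\gamma^{(i)}\in\Gamma_i$ satisfy $\|\gamma^{(i)}\|\le e^{ai+o(i)}$. Then almost surely there is an infinite sequence of $k$ along which $\gamma^{(i)}$ appears at $(\theta,k)$ and $y_k\to z$. Under 2), we may take $y_k=z+O(i^{-2})$.*

To see this, let $\mathcal N$ consist of those $n_k$ for which $\gamma^{(i)}$ appears at $(\theta,k)$. It has the spacing required in Lemma 5. Block $i$ contributes at least $\exp((1-a-s)i-o(i))$ to $\sum_{\mathcal N}(\log n)^{-s}$. The sum therefore diverges for $|z|_*^2<s<1-a$. Apply Lemma 5 with $z^{(n_k)}=zr_k/\varepsilon_{n_k}$, and then Lemma 1. This proves the claim.

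*Assertions i) and ii).* Take $|z|_*<1$, $u\ne0$ and $0<a<1-|z|_*^2$. Let $\gamma^{(i)}=\delta_0+w_1\delta_{u_1}\in\Gamma_i$, with $u_1=u+O(1/i)$ and $\log w_1=ai+O(1/i)$. Along the sequence given by the claim, $z_n\to z$ and the rescaled ball $U_1$ shrinks to $u$. By Lemma 6,
$$\frac1{L_n}\log\frac{\pi_n(U_1)}{\pi_n(U_0)}\to a-|u-z|_A^2+|z|_A^2,\qquad \pi_n(U_0\cup U_1)\to1 .$$
Every open $G$ containing $(z,u)$ thus satisfies
$$\limsup_nL_n^{-1}\log\Pi_n(G)\ge-\big(|u-z|_A^2-|z|_A^2-a\big)_+ .$$
As $a\uparrow1-|z|_*^2$, the right side tends to $-H(z,u)$. If $u$ is interior to $K_z$, we can choose $a$ so that the limit of the log-odds is positive, and then $\lambda_n\to\delta_u$ along the sequence.

Apply this to all rational $(z,u,a)$. Since $H$ is continuous on $\mathcal E\times\mathbb R^d$, we obtain i). Since the set of limit points is closed, we obtain ii).

*Assertion iii).* Let $|z|_*<1$ and $\lambda=\sum_{l=1}^mp_l\delta_{v_l}$, where $p_l>0$ and the $v_l$ are distinct nonzero interior points of $K_z$. A countable family of such pairs $(z,\lambda)$ is dense in $\mathcal K$. Choose $\gamma^{(i)}\in\Gamma_i$ with $u_l=v_l+O(1/i)$ and
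$$\log w_l=\log(ip_l)+i\big(|u_l-z|_A^2-|z|_A^2\big)+O(1/i),\qquad1\le l\le m.$$
The claim applies with $a=\max_l(|v_l-z|_A^2-|z|_A^2)_+$, which is less than $1-|z|_*^2$. Along the resulting sequence, $y_k=z+O(i^{-2})$, so (8) gives
$$\pi_n(U_l)/\pi_n(U_0)=ip_l(1+o(1)).$$
Hence $(z_n,\lambda_n)\to(z,\lambda)$ along this sequence. Every point of $\mathcal K$ is therefore a limit point, and Theorem 1 excludes all others. □

### 3.3 Concentration in probability

For a prior with a continuous positive density, the iterated logarithm disappears when convergence in probability replaces almost sure convergence. For generic priors it does not, and the worst-case radius can be found to second order.

**Theorem 3** *Assume 1), 2) and $\theta\in\Theta_\pi$, and let $Z\sim N(0,\Sigma)$. For every real $\tau$,*
$$\limsup_n\ E\,\pi_n\Big(\sqrt n\,|\sigma-\theta|_A>\sqrt{2\log\log n}+\tau\Big)\le P(|Z|_A>\tau).$$
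*If $\pi\in\mathcal R$ and $\theta\in\Theta'_\pi$, equality holds.*

Take $\tau=0$. For a generic prior and prior-almost every $\theta$, there is then a deterministic subsequence along which the posterior mass of $\{|\sigma-\theta|_A\le\varepsilon_n\}$ tends to zero in probability. This includes correct models.

**Proof** The case $\tau<0$ follows from the case $\tau=0$, so let $\tau\ge0$. Denote the set in the statement by $F_n$. Put $Z_n=\sqrt n(\theta_n-\theta)$, which converges in law to $Z$, and fix $\eta>0$.

*Upper bound.* We apply (3) on the event $|Z_n|_A\le\tau-\eta$. There $\sup_{V_n}\ell_n$ is bounded. Since $\theta\in\Theta_\pi$, we also have $M_{j(n)}\le e^{L_n}L_n^2$ for large $n$.

For $\sigma\in F_n$, the quantity $D=\sqrt n|\sigma-\theta_n|_A$ is at least $\sqrt{2L_n}+\eta$. If $|\sigma-\theta|\le n^{-1/2}\log n$, then $\ell_n(\sigma)=D^2/2+o(1)$ by Lemma 1. For the other $\sigma$, Lemma 1 ii) bounds the last factor of (3) by $\exp(-c\log^2n)$. So on this event, almost surely for large $n$,
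$$\pi_n(F_n)\le CL_n^{2+(d+1)/2}\exp\big(-\eta\sqrt{2L_n}\big)\to0 .$$
The upper limit in the statement is thus at most $P(|Z|_A>\tau-\eta)$. Let $\eta\to0$.

*Lower bound.* Fix distinct vectors $e_1,\dots,e_m$ with $|e_l|_A=1$. For each large $i$ such that $\theta$ is $i$-rich, choose $\gamma\in\Gamma_i$ with
$$u_l=\Big(1+\frac{\tau+\eta}{\sqrt{2i}}\Big)e_l+O(1/i),\qquad\log w_l=i-i^{1/3}+O(1/i),\qquad 1\le l\le m.$$
Choose also one $k$ in block $i$ such that $\gamma$ appears at $(\theta,k)$, and let $n=n_k$.

Since $\sqrt{2L_n}=\sqrt{2i}+o(1)$, the balls $U_1,\dots,U_m$ are eventually contained in $F_n$. As $y_k=Z_n/\sqrt{2i}$, formula (8) becomes
$$\log\frac{\pi_n(U_l)}{\pi_n(U_0)}=\sqrt{2i}\,\big(e_l^TAZ_n-\tau-\eta+o_P(1)\big).$$
By Lemma 6, the upper limit in the statement is at least $P(\max_le_l^TAZ>\tau+2\eta)$. Let $\eta\to0$, and let the $e_l$ become dense in the unit sphere of $|\cdot|_A$. □

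## 4. Limit points of posterior expectations

Let $\bar\theta_n=\int\sigma\,\pi_n(d\sigma)$ be the posterior mean, and recall the set $\mathcal C$ given by (6) and (7).

**Theorem 4** *Assume 1) and $\theta\in\Theta_\pi$. Let $g:\mathbb R^d\to\mathbb R^p$ be continuous, with $|g(u)|\le Ce^{C|u|^2}$. Almost surely:*

*i) the sequence $\int g\,d\lambda_n$ is bounded, and its limit points lie in $\bigcup_{z\in\mathcal E}\operatorname{conv}g(K_z)$. They fill this set if $\pi\in\mathcal R$, $\theta\in\Theta'_\pi$ and 2) holds;*

*ii) the sequence $(\bar\theta_n-\theta)/\varepsilon_n$ is bounded, and its limit points lie in $\mathcal C$. They fill $\mathcal C$ if $\pi\in\mathcal R$ and $\theta\in\Theta'_\pi$, and in that case*
$$\limsup_n\sqrt{\frac n{2\log\log n}}\ |\bar\theta_n-\theta|_A=\kappa(\rho).$$

**Proof** By (5), $\int_{|u|\ge t}|g|\,d\lambda_n\to0$ for large $t$. Hence $\int g\,d\lambda_n\to\int g\,d\lambda$ along every subsequence for which $\lambda_n\to\lambda$. The integrals of $g$ against the probabilities on the compact set $K_z$ form the set $\operatorname{conv}g(K_z)$. So i) follows from Theorem 1 and Theorem 2 iii).

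For ii), take $g(u)=u$. Each $K_z$ is convex, and each of its points is the mean of a Dirac mass. Theorem 1 and Theorem 2 ii) therefore suffice. □

The maximum likelihood estimate has limit set $\mathcal E$ and constant $\sqrt\rho$. The worst priors thus double this constant when $\rho\ge1/2$. When $\rho<1/2$, they multiply it by $(\rho(1-\rho))^{-1/2}>2$.

Unlike $\mathcal E$, the set $\mathcal C$ need not be convex. If $A$ is the identity and $J=\operatorname{diag}(3,1)$, then (7) gives
$$\mathcal C=\{u:(u_1^2+u_2^2)^2\le12u_1^2+4u_2^2\}.$$
This set contains $(\pm1,\,2.1)$ but not $(0,\,2.1)$.

The doubling also occurs for a classical prior.

**Proposition 1** *Let $d=1$, let $[0,1]$ be interior to $\Theta$, and let $\pi$ be the uniform measure on the middle-thirds Cantor set. For $\pi$-almost every $\theta$, and for every model and every $Q$ satisfying 1) with this $\theta$, almost surely*
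$$\limsup_n|\bar\theta_n-\theta|_A/\varepsilon_n=2\sqrt\rho .$$

**Proof** A ball of radius $r\le1$ centered in the Cantor set has mass of order $r^{\log2/\log3}$. Hence $M_j$ is bounded on that set, and (4) holds with $|z_n|_A^2$ in place of $b(z_n)$. The proof of Theorem 1 then shows that every limit point $(z,\lambda)$ has $z\in\mathcal E$ and $\lambda$ carried by $\{|u-z|\le|z|\}$. As in the proof of Theorem 4, this gives the upper bound.

For the lower bound, fix $z>0$ with $|z|_*<1$, a number $\eta\in(0,1/8)$, and $N$ with $3^{-N}<\eta$. Let $S$ be the set of $l$ such that the $l$th ternary digit of $\theta$ is $0$ and the next $N$ digits are $2$. For $\pi$-almost every $\theta$, and every $N$, this set has positive density. For $l\in S$, the Cantor set has a gap $(e_-,e_+)$ of length $3^{-l}$ with $0\le e_--\theta\le\eta3^{-l}$.

Let $n=n(l)$ be the largest integer with $z\varepsilon_n\ge(1/2+2\eta)3^{-l}$, so that $n\asymp9^l\log l$. Thin $S$ greedily so that consecutive elements $l<l'$ satisfy $l'-l\ge\log l$. The $q$th remaining element is $O(q\log q)$, so Lemma 5 applies to the corresponding times. Almost surely, along a subsequence, $z_n\to z$, and therefore
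$$\theta_n-e_-\ge(1/2+\eta-o(1))3^{-l},\qquad0<e_+-\theta_n\le(1/2-\eta+o(1))3^{-l}.$$

We bound the numerator of $\pi_n(\sigma\le e_-)$ as in (3). We bound the denominator below by the integral over $[e_+,e_++n^{-1/2}]$, whose prior mass is at least $c\,\pi(V_n)$. Since $n9^{-l}\asymp L_n$, Lemma 1 and the last display give $\pi_n(\sigma\le e_-)\le e^{-cL_n}$.

The gap has no prior mass, so every limit of $\lambda_n$ along this subsequence is carried by $[z/(1/2+2\eta),\infty)$. By (5), the upper limit in the statement is at least $|z|_A/(1/2+2\eta)$. Let $\eta\to0$ and $|z|_*\to1$ along sequences. □
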